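# AUGMENTATION PROBLEMS AND ODD JUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of covering the edges of a tree by paths, with nonnegative integer demands and weights. Conforti, Galluccio and Proietti showed that the constraint matrix is a network matrix exactly when a certain graph at each junction of the tree is bipartite. We study how far their result extends when this condition fails at $k$ *odd* junctions.

For $k=2$ and unit demands, we construct instances whose linear relaxation has unbounded Chvátal rank. For fixed $k\ge1$ and general demands, the problem is polynomially equivalent to weighted perfect matching with $k-1$ exact cardinality constraints. On instances of unary size $N$ it is solvable in randomized time $O(N^{k+O(1)})$, while for $k\ge3$ the Strong Exponential Time Hypothesis excludes time $O(N^{k-1-\varepsilon})$. Finally, for demands at most $B$ and polynomially bounded weights, we give a randomized algorithm that runs in time $(B+1)^{O(k)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every fixed $B$.

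## 1. Introduction

When an NP-hard problem has a class of instances with totally unimodular constraints, it is natural to ask what happens just outside that class. The relaxation may need a few rounds of cuts, or matching techniques may replace flows, or the problem may become hard at once. We examine this question for the 2-edge-connectivity augmentation problem, in which a minimum weight set of *links* must be added to a tree so that no bridge remains. We also treat the *graphic IP problem*, in which each tree edge must be covered a prescribed number of times.

The augmentation problem is NP-hard [11]. The approximation ratio 2 of [11] has been lowered to $1.5+\varepsilon$ [21] and then below $1.49$ [6], and the integrality gap of the natural relaxation is now known to be below $1.86$ [2].

As for exact solutions, Conforti, Galluccio and Proietti [7] associated with each junction $v$ of the tree a graph $G_v$, which records the pairs of edges at $v$ used by a common link. They proved that the constraint matrix is a network matrix if and only if every $G_v$ is bipartite. In that case the relaxation is integral for all demands and capacities. We call $v$ an *odd junction* if $G_v$ is not bipartite, and we denote by $k$ the number of odd junctions.

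Several other tractable cases have small $k$. Fiorini, Groß, Könemann and Sanità [10] treated rooted instances in which every link either passes through the root or joins a node to an ancestor. These have $k\le1$; they are polynomially solvable, and one round of Chvátal–Gomory cuts gives their integer hull. With unit demands, trees of diameter three are polynomially solvable, and trees with $\lambda$ leaves are solvable in time $4^\lambda$ times a polynomial [19]. These have $k\le 2$ and $k\le\lambda-2$, respectively. We know of no earlier analysis in terms of $k$.

In this paper we prove three kinds of limits on extensions of the theorem of [7].

First, the polyhedral result stops at one odd junction. The Chvátal rank is $0$ for $k=0$ and at most $1$ for $k=1$. For $k=2$ it can be $\Omega(\log n)$ on instances of size $n$, even with unit demands on a tree of diameter three (Theorem 6.1).

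Second, with general demands, each odd junction after the first has exactly the power of one cardinality constraint on a perfect matching (Theorem 4.2, for fixed $k$). The case $k=2$ is thus equivalent to the weighted form of the Exact Matching problem of [20]. Exact Matching has a randomized polynomial algorithm [18]. Despite recent progress [8, 12], we know of no deterministic polynomial algorithm for general graphs, and of no polynomial algorithm of either kind for binary weights.

Third, we bound the running time from both sides. For fixed $k\geq 3$ and data in unary, the best exponent of a randomized algorithm lies between $k-1$ and $k+O(1)$ (Theorems 3.3 and 5.2). For demands at most a constant $B$ and polynomially bounded weights, the best dependence on $k$ is $(B+1)^{\Theta(k)}$ (Theorems 5.3 and 7.3). These two lower bounds assume the randomized Strong Exponential Time Hypothesis and Exponential Time Hypothesis, respectively.

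The last upper bound rests on a proximity lemma. The lemma also shows that the augmentation problem, with weights in binary, is solvable in deterministic polynomial time for every fixed $k$.

The closest work on the matching side is that of Lassota and Ligthart [15]. For matching programs with $h$ additional rows and unary coefficients and weights, they give a randomized algorithm with exponent $O(h^2)$ and prove W[1]-hardness. We use one of their proximity bounds.

Section 2 collects definitions and two standard tools. Sections 3 and 4 give the reductions to and from matching. Section 5 contains the lower bounds on running time, and Section 6 the example of large rank. Section 7 treats small demands, and Section 8 lists what remains open.

## 2. Basic definitions

Let $T=(V,E)$ be a tree and let $G=(V,F)$ be a loopless graph, whose edges are the links. A link *covers* the edges of the path of $T$ between its endnodes. The *graphic matrix* $A$ has rows indexed by $E$ and columns indexed by $F$, and its column $A^f$ is the incidence vector of the edges covered by $f$. The graphic IP problem is

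$$\min\{w^Tx:\ Ax\ge b,\ 0\le x\le c,\ x\text{ integral}\},\tag{1}$$

where $w,b,c$ are nonnegative and integral, and $c_f=\infty$ is allowed. The augmentation problem is the case $b=\mathbf 1$. We write

$$n=|V|+|F|,\qquad B=\max\{1,\|b\|_\infty\},\qquad W=\max\{1,\|w\|_\infty\},\qquad N=n+\|b\|_1+\|w\|_1 .$$

Our lower bounds use no capacities. In the algorithms we replace $c_f$ by $\min\{c_f,B\}$, which preserves the optimum. We also assume $Ac\ge b$, since otherwise (1) is infeasible.

For $v\in V$, the nodes of $G_v$ are the edges in the star $\delta_T(v)$, and two of them are adjacent if some link covers both. The node $v$ is an *odd junction* if $G_v$ is not bipartite.

We abbreviate the Exponential Time Hypothesis and its strong form by ETH and SETH. Our hardness reductions are deterministic, so they exclude randomized algorithms under the randomized forms of these hypotheses. A randomized algorithm must succeed with probability at least $2/3$.

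Problem $\mathrm{EM}(d)$ is the following. We are given a simple graph $H=(U,L)$, nonnegative integer edge weights $\omega$, sets $L_1,\dots,L_d\subseteq L$ and integers $r_1,\dots,r_d$. We must find a minimum weight perfect matching $M$ with $|M\cap L_i|=r_i$ for all $i$, or report that none exists. Exact Matching is $\mathrm{EM}(1)$ with $\omega=0$.

A $(0,\pm1)$-matrix is *bidirected* if each column has at most two nonzero entries. Edmonds and Johnson [9] showed that integer programs consisting of bidirected equations and bounds on the variables are polynomially solvable. We need the classical reduction to matching in the following form.

**Lemma 2.1.** *Consider a system $Sz=\beta$, $l\le z\le u$, with $S$ bidirected and all data finite and integral. In time polynomial in its size and in $\|u-l\|_1$, one can construct a graph $H$ and pairwise disjoint edge sets $X_j,\bar X_j$ with the following property. The integral solutions are exactly the vectors given by $z_j=l_j+|M\cap X_j|$ for a perfect matching $M$ of $H$, and then $|M\cap\bar X_j|=u_j-z_j$.*

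*Proof.* By writing $z_j-l_j$ as a sum of $u_j-l_j$ binary variables, we may assume that $z$ is binary. Create a node, called a *port*, for each nonzero entry of column $j$. Its *literal* is $z_j$ for an entry $+1$ and $1-z_j$ for an entry $-1$. Add *free* ports with literal $z_j$ until the column has two ports.

Each equation says that exactly $\gamma$ of its literals are true, for some integer $\gamma$. If $\gamma$ is negative or exceeds the number of these literals, let $H$ be a single node. Otherwise add $\gamma$ nodes adjacent to all ports of the equation. Join the two ports of each column by a new path, with three edges if their literals are equal and two edges otherwise. Join the free ports in a clique, adding one node to the clique if this is needed to make the total number of nodes even.

A perfect matching meets each path in one of two ways. These define the value of $z_j$, by the rule that a port is matched inside its path exactly when its literal is false. The equations then hold. Conversely, given a solution, match the paths by this rule and match the true ports of each equation to its $\gamma$ nodes. The remaining nodes lie in the clique and are even in number.

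Each of the two ways of matching a path uses an edge that the other does not. These two edges define $X_j$ and $\bar X_j$. ∎

The second tool is a version of the algebraic method of [4, 18].

**Lemma 2.2.** *Problem $\mathrm{EM}(d)$ with $r\geq 0$ has a randomized algorithm with running time $\prod_i(2r_i+1)$ times a polynomial in $|U|$, $d$ and $\|\omega\|_1$. The same holds if the constraints with $i$ in a given set $I$ are replaced by $|M\cap L_i|\ge r_i$.*

*Proof.* We may assume that $|U|$ is even and $r_i\le|L|$. Work modulo a prime of polynomial size that exceeds $3(|U|+|L|)$. In the skew-symmetric Tutte matrix of $H$, give edge $e$ the entry

$$\xi_e\,\tau_0^{\omega_e}\prod_{i\notin I:\,e\in L_i}\tau_i\prod_{i\in I:\,e\in L_i}(1+\tau_i).$$

The coefficient of $\tau_0^t\prod_i\tau_i^{r_i}$ in the Pfaffian is

$$\sum_M\pm\prod_{i\in I}\binom{|M\cap L_i|}{r_i}\prod_{e\in M}\xi_e ,$$

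where $M$ ranges over the perfect matchings of weight $t$ that satisfy the equality constraints. This polynomial in $\xi$ is nonzero exactly when a feasible matching of weight $t$ exists. We test it at a random point.

A Pfaffian can be computed with polynomially many ring operations and no divisions [17]. We discard powers of $\tau_i$ above $r_i$ and powers of $\tau_0$ above $\|\omega\|_1$. With fast polynomial multiplication, each operation then takes the stated time. Repeated tests, deleting one edge at a time, produce an optimal matching. ∎

## 3. Augmentation as matching

For each node $v$ that is not an odd junction, fix a proper colouring $s_v:\delta_T(v)\to\{+1,-1\}$ of $G_v$. For $y\in\mathbb R^E$ put $D_vy=\sum_{e\in\delta_T(v)}s_v(e)y_e$. We shall use the equations

$$D_vAx=D_vy,\tag{2}$$

which extend the change of basis used in [10].

**Lemma 3.1.** *The number $D_vA^f$ is $\pm1$ if $v$ is an endnode of $f$, and $0$ otherwise. Hence any set of equations (2) is bidirected in the variables $(x,y)$.*

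*Proof.* If $v$ is an endnode of $f$, then $f$ covers one edge at $v$. Otherwise it covers no edge at $v$, or two edges of opposite colours. So each variable $x_f$ or $y_e$ occurs only in the equations of its two endnodes. ∎

Suppose $k\ge1$. Root $T$ at an odd junction, and let $Z$ consist of the $k-1$ edges that join the other odd junctions to their parents.

**Lemma 3.2.** *We have $y=Ax$ if and only if (2) holds at every node that is not an odd junction, and*

$$(Ax)_e=y_e\qquad\text{for all }e\in Z.\tag{3}$$

*Proof.* Necessity is clear. For sufficiency, we show from the leaves upwards that $Ax-y$ vanishes on the edge joining a node $v$ to its parent. If $v$ is an odd junction, this is (3). Otherwise it follows from (2), since $Ax-y$ vanishes on all other edges at $v$. ∎

In particular, (1) is polynomially solvable when $k=1$.

**Theorem 3.3.** *Fix $k\ge1$ and consider problem (1) with $k$ odd junctions.*

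*(i) With all data in binary, it reduces in polynomial time to $\mathrm{EM}(k-1)$ with edge weights at most $W$.*

*(ii) It has a randomized algorithm with running time $(2N+1)^{k-1}N^{O(1)}$, where the last exponent does not depend on $k$.*

*Proof.* By Lemma 3.2, problem (1) is the minimization of $w^Tx$ over the integral solutions of (2), (3), $0\le x\le c$ and $b\le y\le Ac$. Apply Lemma 2.1 to (2) and the bounds. Give weight $w_f$ to the edges of $X_f$, and weight zero to all other edges. For $e\in Z$, let $L_e$ be the union of $\bar X_e$ and the sets $X_f$ with $f$ covering $e$. Then (3) prescribes $|M\cap L_e|$. It remains to make the ranges of the variables small before applying the lemma.

(i) We use [15, Corollaries 14 and 15]. Consider a feasible integer program with $p$ bounded variables, $m$ bidirected equations and $h$ further equations with coefficients $0,\pm1$. Then every optimal solution of its relaxation is within $\ell_\infty$-distance $2p(2h(2m+1)+1)^h$ of an optimal integral solution. Here $h=k-1$ is fixed. So, after solving the relaxation, we can restrict every variable to a range of polynomial length.

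(ii) Take a componentwise minimal optimal solution $x$. Each link in its support covers an edge with $(Ax)_e=b_e$, and hence $\|x\|_1\le\|b\|_1$. We may therefore use $N$ as the upper bound of every $y_e$. Equation (3) then becomes $|M\cap L_e|=N$, and Lemma 2.2 applies. ∎

## 4. Matching as augmentation

We now show that the $k-1$ equations (3) can express arbitrary cardinality constraints. A single odd junction can enforce both a lower and an upper bound on a count.

Let $H=(U,L)$ be a graph with pairwise disjoint sets $L_1,\dots,L_d\subseteq L$, and let $0\le\alpha_i\le\beta_i\le|L_i|$ be integers. Construct an instance of (1) as follows.

1. Take a node $o$ and attach each node of $U$ to it as a leaf. For each $i$, add a path $o,o_i,o_i'$ with two new nodes.
2. For each edge $uv$ of $H$ that lies in no $L_i$, add the link $uv$.
3. For each $e=uv\in L_i$, attach new leaves $e^1,e^4$ to $o_i$ and new leaves $e^2,e^3$ to $o_i'$. Add the five links
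$$ue^1,\quad e^1e^2,\quad e^2e^3,\quad e^3e^4,\quad e^4v.$$
4. Call the nodes of $U$ and the leaves of step 3 *terminals*, and let $\rho$ be their number. Give demand $1$ to the tree edge at each terminal, and set
$$b(oo_i)=\max\{0,2\alpha_i-1\},\qquad b(o_io_i')=\max\{0,2(|L_i|-\beta_i)-1\}.$$

**Lemma 4.1.** *The tree has diameter at most six and at most $d+1$ odd junctions. Every feasible $x$ has $\|x\|_1\ge\rho/2$. The feasible integral vectors attaining this bound correspond bijectively to the perfect matchings $M$ of $H$ with $\alpha_i\le|M\cap L_i|\le\beta_i$ for all $i$.*

*Proof.* Every node is within distance three of $o$. A link through $o_i$ uses there one terminal edge and one of $oo_i$, $o_io_i'$. So $G_{o_i}$ is bipartite, and only $o,o_1',\dots,o_d'$ can be odd.

Each link joins two terminals. Summing the terminal constraints gives $2\|x\|_1\ge\rho$. For integral $x$, equality holds exactly when $x$ is a perfect matching of the terminals.

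On each path of five links, such a matching uses either the first, third and fifth links, or the second and fourth. Put $e$ in $M$ in the former case, and add to $M$ the chosen links of step 2. This gives a bijection with the perfect matchings of $H$.

The former choice covers $oo_i$ twice and does not cover $o_io_i'$, and the latter does the reverse. These two edges are therefore covered $2|M\cap L_i|$ and $2(|L_i|-|M\cap L_i|)$ times, respectively. Their demands are met exactly when $\alpha_i\le|M\cap L_i|\le\beta_i$. ∎

**Theorem 4.2.** *For every fixed $k\ge1$, problem (1) with at most $k$ odd junctions is polynomially equivalent to $\mathrm{EM}(k-1)$. Both reductions preserve polynomially bounded weights. Moreover, Exact Matching reduces to (1) with unit weights and at most two odd junctions.*

*Proof.* One direction is Theorem 3.3(i), together with [7] when there is no odd junction.

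Conversely, take an instance of $\mathrm{EM}(d)$ with $d=k-1$. We may assume that $|U|$ is even and $0\le r_i\le|L_i|$. To make the sets disjoint, replace each edge $e$ by a path with $2d+1$ edges. Put the weight $\omega_e$ on its first edge, and let its $(2i-1)$-th edge take the place of $e$ in $L_i$.

Apply the construction with $\alpha_i=\beta_i=r_i$. Give each link weight $\Lambda=\|\omega\|_1+1$, and for each $e=uv$ add $\omega_e$ to the link $uv$ of step 2 or the link $e^2e^3$ of step 3. A solution with $\|x\|_1=\rho/2$ costs $\Lambda\rho/2+\omega(M)$. Every other solution costs at least $\Lambda\rho/2+\Lambda$. So an optimal solution of (1) solves the matching problem. When $\omega=0$, all link weights are $1$. ∎

## 5. Lower bounds on the running time

We encode binary variables by even cycles, as in [15]. Consider a system

$$\alpha_i\le\sum_{j=1}^p\big(a_{ij}\xi_j+\bar a_{ij}(1-\xi_j)\big)\le\beta_i\quad(i=1,\dots,d),\qquad \xi\in\{0,1\}^p,\tag{4}$$

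with nonnegative integer data. Put $t_i=\sum_j(a_{ij}+\bar a_{ij})$ and assume $\alpha_i\le\beta_i\le t_i$.

**Lemma 5.1.** *The feasibility of (4) reduces to an instance of (1) with unit weights, diameter at most six, at most $d+1$ odd junctions and $N=O(p+d+\sum_it_i)$. Its demands are $1$, $\max\{0,2\alpha_i-1\}$ and $\max\{0,2(t_i-\beta_i)-1\}$. It can be constructed in time nearly linear in its size and that of (4).*

*Proof.* For each $j$ take a separate cycle of length $4+2\sum_i(a_{ij}+\bar a_{ij})$. Its two perfect matchings represent $\xi_j=1$ and $\xi_j=0$. Put $a_{ij}$ edges of the first and $\bar a_{ij}$ edges of the second in $L_i$, using each edge at most once. Then $|L_i|=t_i$, and $|M\cap L_i|$ is the sum in (4). Now apply Lemma 4.1. ∎

Abboud, Bringmann, Hermelin and Shabtay [1] proved the following under SETH. For every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $p$ items and target $t$ cannot be solved in time $O(t^{1-\varepsilon}2^{\delta p})$. We split the numbers into digits, a device used for integer programs with few rows in [14].

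**Theorem 5.2.** *Assume SETH, and fix $k\ge3$ and $\varepsilon>0$. Problem (1) with at most $k$ odd junctions cannot be solved in time $O(N^{k-1-\varepsilon})$, even with unit weights on trees of diameter at most six.*

*Proof.* We may assume $\varepsilon<1$. Take a Subset Sum instance with items $a_1,\dots,a_p\le t$. Put $d=k-1$ and $R=\lfloor t^{1/d}\rfloor+1$, and write $a_j=\sum_{i=1}^da_{ij}R^{i-1}$ with $0\le a_{ij}<R$.

A vector $\xi\in\{0,1\}^p$ is a solution exactly when its digit sums $r_i=\sum_ja_{ij}\xi_j$ satisfy $\sum_ir_iR^{i-1}=t$. Enumerate all integral vectors $r$ that satisfy this equation and $0\le r_i\le\sum_ja_{ij}$. We have $r_i<pR$, and $r_1,\dots,r_{i-1}$ determine $r_i$ modulo $R$. So there are at most $p^d$ such vectors.

For each of them, apply Lemma 5.1 with $\bar a=0$ and $\alpha=\beta=r$. The resulting instance has at most $k$ odd junctions and $N=O(pR)$. Since $d-\varepsilon>1$, the supposed algorithm would solve Subset Sum in total time

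$$O\big(p^d(pR)^{d-\varepsilon}\big)=O\big(p^{2d}\,t^{1-\varepsilon/d}\big),$$

contradicting [1]. ∎

**Theorem 5.3.** *Assume ETH. There is $\delta>0$ such that, for every fixed $B\ge1$, problem (1) with demands at most $B$ cannot be solved in time $(B+1)^{\delta k}n^{O(1)}$. This holds even with unit weights on trees of diameter at most six, and for $B=1$ it holds with $b=\mathbf 1$.*

*Proof.* The standard reductions from 3-SAT to Not-All-Equal 3-SAT and to 1-in-3 SAT have linear size. So, by the Sparsification Lemma [13], there is $\gamma>0$ such that neither problem can be solved in time $2^{\gamma m}m^{O(1)}$ on formulas with $m$ clauses. Put $\delta=\gamma/6$.

Suppose first that $B<15$. A Not-All-Equal formula is a system (4) with one row per clause, in which $\alpha_i=1$, $\beta_i=2$ and $t_i=3$. Lemma 5.1 gives an instance with $b=\mathbf 1$ and $k\le m+1$. Then $(B+1)^{\delta k}=O(2^{4\delta m})$.

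Now let $B\ge15$, and let $s\ge1$ be the largest integer with $4^{s+1}\le B+1$. Divide the clauses of a 1-in-3 formula into $\lceil m/s\rceil$ groups of at most $s$ clauses. Within each group, add the clause equations with multipliers $1,4,4^2,\dots$. A clause has at most three true literals, so no carries occur and the sum is equivalent to the separate equations.

Each resulting row has $\alpha_i=\beta_i\le(4^s-1)/3$ and $t_i=3\alpha_i$. Hence all demands given by Lemma 5.1 are at most $B$. Since $k\le m/s+2$ and $B+1<4^{s+2}\le2^{6s}$, we get $(B+1)^{\delta k}=O(2^{6\delta m})$ for fixed $B$.

In both cases $n=O(m)$, so the supposed algorithm contradicts the choice of $\gamma$. ∎

## 6. Two odd junctions and cutting planes

Let $\mathcal P=\{x\ge0:Ax\ge\mathbf 1\}$ and $\mathcal P^{(0)}=\mathcal P$. The closure $\mathcal P^{(j)}$ is defined by all inequalities $h^Tx\ge\lceil\beta\rceil$ such that $h$ is integral and $h^Tx\ge\beta$ is valid for $\mathcal P^{(j-1)}$. The *Chvátal rank* of $\mathcal P$ is the least $j$ for which $\mathcal P^{(j)}$ is the convex hull of the integral points of $\mathcal P$.

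For $k=0$ the rank is zero [7]. For $k=1$, the rows $D_v$ form a square matrix $D$, which is nonsingular by Lemma 3.2, and $(D,\ DA)$ is bidirected. Thus $A$ is an integral *binet* matrix, and for such matrices the rank is at most one ([3]; see [10, Theorem 5]). No constant bound holds for $k=2$.

**Theorem 6.1.** *There is an infinite family of pairs $(G,T)$, with $T$ of diameter three and hence $k\le2$, for which $\mathcal P$ has Chvátal rank $\Omega(\log n)$. In these instances, deleting one row of $A$ leaves a network matrix.*

*Proof.* By [16], for infinitely many $\nu$ there is a connected 6-regular graph on $\nu$ nodes with girth $g=\Omega(\log\nu)$ and second largest adjacency eigenvalue at most $2\sqrt5$. Orient it along an Euler tour. This gives a digraph $(U,J)$ with $|J|=3\nu$, in which every indegree and outdegree is three. We write $\ell(C)=\sum_{a\in C}\ell_a$.

*Claim. If $\ell\in\mathbb Z^J$ and $\ell(C)\ge1$ for every directed cycle $C$, then $\ell(J)\ge\nu/6$.*

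There are no negative cycles, so we can make $\ell$ nonnegative by adding the differences of an integral node potential. This changes neither the cycle sums nor $\ell(J)$, because indegrees equal outdegrees. The arcs with $\ell_a=0$ now form an acyclic digraph. Let $X$ consist of the first $\lfloor\nu/2\rfloor$ nodes in a topological order of that digraph.

By the eigenvalue bound, the number of arcs between $X$ and its complement is at least

$$(6-2\sqrt5)\,|X|\,(\nu-|X|)/\nu\ \ge\ \nu/3 .$$

Half of them enter $X$, and each of these has $\ell_a\ge1$. This proves the claim.

The tree $T$ has two adjacent centres $o$ and $o'$. For each $i\in U$, attach leaves $i^+,i^-$ to $o$ and add the link $i^+i^-$. For each arc $a=ii'$, attach leaves $a^-,a^+$ to $o'$ and add the links $i^+a^-$, $a^-a^+$ and $a^+i'^{-}$. Every link joins a plus leaf to a minus leaf. So deleting the row $oo'$ leaves the incidence matrix of a bipartite graph, which is a network matrix.

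For $z\in\mathbb R^J$, define $x(z)$ to be $z_a$ on the two outer links of arc $a$, to be $1-z_a$ on $a^-a^+$, and to be $1-z(\delta^+(i))$ on $i^+i^-$. Let $\Phi$ be the face of $\mathcal P$ on which all leaf constraints are tight. It consists of the vectors $x(z)$ with

$$z\ge0,\qquad z(\delta^+(i))=z(\delta^-(i))\le1\quad(i\in U),\qquad 2z(J)\ge1 .$$

Its integral points correspond to the nonempty unions of node-disjoint directed cycles. Since $\Phi$ is a face, every point of $\Phi$ in the integer hull of $\mathcal P$ is a convex combination of these, and so satisfies $z(J)\ge g$.

For each $j\ge0$ with $18(j+1)<g$, put $\lambda_j=6(j+1)/\nu$ and $x^j=x(\lambda_j\mathbf 1)$. As $g\le\nu$, we have $\lambda_j<1/3$, and $x^j\in\Phi$. Also $\lambda_j|J|=18(j+1)<g$, so $x^j$ is not in the integer hull.

We show by induction that $x^j\in\mathcal P^{(j)}$. The case $j=0$ is clear. Let $h^Tx\ge\beta$ be valid for $\mathcal P^{(j-1)}$, with $h$ integral. Write $h^Tx(z)=h_0+\ell^Tz$, where $h_0$ and $\ell$ are integral. There are three cases.

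- If $\ell(J)\ge\nu/6$, then $h^Tx^j=h^Tx^{j-1}+6\ell(J)/\nu\ge\beta+1\geq\lceil\beta\rceil$.
- If $0\le\ell(J)<\nu/6$, the claim gives a directed cycle $C$ with $\ell(C)\le0\le\lambda_j\ell(J)$.
- If $\ell(J)<0$, use König's theorem to partition $J$ into three spanning unions of node-disjoint directed cycles. One of them, $C$, has $\ell(C)\le\ell(J)/3\le\lambda_j\ell(J)$.

In the last two cases, $C$ defines an integral point $\hat x\in\mathcal P$, and $h^Tx^j\ge h^T\hat x\ge\lceil\beta\rceil$. This completes the induction.

The rank is therefore at least $g/18-1$. Since $n=18\nu+2$, the theorem follows. ∎

## 7. Small demands

We now show that Theorem 5.3 is tight up to the value of $\delta$. Lemma 2.2 does not give this directly, because an optimal solution may cover the edges of $Z$ many times even when $b=\mathbf 1$.

Assume $k\ge2$, and let $K$ be the smallest subtree of $T$ that contains the odd junctions. A *hub* is an odd junction or a node of degree at least three in $K$. All leaves of $K$ are odd junctions, so the hubs divide $K$ into $q<2k$ paths, which we call *channels*.

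Choose signs $\sigma_e=\pm1$ along each channel so that $s_v(e)\sigma_e=-s_v(e')\sigma_{e'}$ whenever consecutive edges $e,e'$ meet at an internal node $v$ of the channel. If $z\in\mathbb R^E$ vanishes outside $K$, then

$$|D_vz|=|\sigma_ez_e-\sigma_{e'}z_{e'}|.\tag{5}$$

**Lemma 7.1.** *Equation (2) holds at all nodes outside $K$ if and only if $y=Ax$ on all edges outside $K$. It holds at all nodes other than the hubs if and only if, in addition, $\sigma_e(Ax-y)_e$ is constant on each channel.*

*Proof.* The first assertion follows by working from the leaves towards $K$, as in Lemma 3.2. The second follows from (5) with $z=Ax-y$. ∎

The *relaxed problem* is (1) without the constraints of the edges of $K$. By Lemmas 3.1 and 7.1 it is a bidirected integer program, so we can compute an optimal solution $x^0$ in polynomial time.

The vector $Ax^0$ need not be close to the coverage of any optimal solution of (1). The next lemma shows that it becomes close after adding a multiple of $\sigma$ on each channel.

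**Lemma 7.2.** *There are an optimal solution $x$ of (1) and, for each channel $P$, integers $t_P$ and $d_P$, such that $\sum_Pd_P\le10Bq$ and*

$$|\sigma_e(Ax-Ax^0)_e-t_P|\le d_P\qquad\text{for all }e\in P.$$

*Proof.* Let $x^*$ be optimal for (1). We decompose $x^*-x^0$ into pieces and keep only some of them.

*(Decomposition)* Form a multigraph on $V$ with $|x^*_f-x^0_f|$ copies of each link $f$, and $|(Ax^*-Ax^0)_e|$ copies of each tree edge $e$ outside $K$. Each copy represents a unit change of $x_f$ or $y_e$, with the sign of the corresponding difference.

At a node $v$ outside $K$, each incident copy changes $D_vAx-D_vy$ by $\pm1$, and these changes sum to zero. Pair each positive copy at $v$ with a negative one. Following the pairs splits the multigraph into trails. Each trail is either closed and disjoint from $K$, or meets $K$ only at its two ends.

The changes along a trail form an integral vector $(u,y^u)$ that satisfies (2) at all nodes outside $K$, with $y^u=0$ on the edges of $K$. By Lemma 7.1, $y^u=Au$ outside $K$. We call $u$ a *piece*, and we regard pieces from different trails as distinct. The pieces have two properties.

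(a) They sum to $x^*-x^0$. Each nonzero $u_f$ has the sign of $(x^*-x^0)_f$. For $e$ outside $K$, each nonzero $(Au)_e$ has the sign of $(Ax^*-Ax^0)_e$. Consequently, adding any set of pieces to $x^0$ gives a feasible solution of the relaxed problem.

(b) Put $\pi_u(e)=\sigma_e(Au)_e$, and let $\mathrm{var}_P(u)$ be the sum of $|\pi_u(e)-\pi_u(e')|$ over all pairs of consecutive edges of $P$. Then $\sum_P\mathrm{var}_P(u)\le2$.

To see (b), apply (5) to $z=Au-y^u$. By Lemma 3.1, $|D_vz|$ is at most the number of ends of the trail at $v$.

*(Selection)* Fix a channel $P$, ordered from left to right, and a sign $\eta=\pm1$. For each piece $u$, consider the maximal intervals of edges of $P$ on which $\eta\pi_u>0$. Such an interval is a *prefix* if it contains the first edge, a *suffix* if it contains the last edge, and a *bump* if it contains neither.

A bump uses all the variation allowed by (b). So if $u$ has a bump, then $\eta\pi_u$ equals $1$ on the bump and $0$ on the rest of $P$, and $\pi_u$ is constant on every other channel.

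For each pair $(P,\eta)$ select the following pieces:

- the $B$ pieces with the longest prefixes, or all pieces with a prefix if there are fewer than $B$;
- the same for suffixes;
- an inclusionwise minimal family of pieces with bumps, such that each edge lying in $j$ bumps lies in at least $\min\{j,B\}$ bumps of the family.

No edge lies in more than $2B$ bumps of this family. Otherwise, among the bumps of the family containing that edge, keep the $B$ that reach furthest left and the $B$ that reach furthest right. Any remaining one could be dropped, against minimality.

Let $\mathcal S$ be the set of all selected pieces, and let $\mathcal S_1$ consist of those selected for a prefix or a suffix. Then $|\mathcal S_1|\le4Bq$. Put $x=x^0+\sum_{u\in\mathcal S}u$.

*(Feasibility)* By (a), we need only check an edge $e$ of a channel $P$. If every unselected piece has $(Au)_e\le0$, then $(Ax)_e\ge(Ax^*)_e\ge b_e$.

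Otherwise, take $\eta=\sigma_e$. The edge $e$ lies in a prefix, suffix or bump of an unselected piece. By the selection rule, at least $B$ selected pieces then have $(Au)_e>0$. Each of them has $u_f\ge1$ for some link $f$ that covers $e$, and by (a) no piece is negative on such a link. Since $x^0\ge0$ and $x\ge0$, we obtain $(Ax)_e\ge B\ge b_e$.

*(Optimality)* The vector $x^0+x^*-x$ is $x^0$ plus the unselected pieces. By (a) it is feasible for the relaxed problem, so its weight is at least $w^Tx^0$. Hence $w^Tx\le w^Tx^*$.

*(Distance)* Let $t_P$ be the value of $\sum_{u\in\mathcal S}\pi_u$ at the first edge of $P$. The pieces of $\mathcal S\setminus\mathcal S_1$ selected for a bump on $P$ contribute zero at that edge, and a total between $-2B$ and $2B$ at every edge of $P$. For the other pieces of $\mathcal S\setminus\mathcal S_1$, the function $\pi_u$ is constant on $P$. We may therefore take

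$$d_P=2B+\sum_{u\in\mathcal S_1}\mathrm{var}_P(u).$$

By (b), $\sum_Pd_P\le2Bq+2|\mathcal S_1|\le10Bq$. ∎

**Theorem 7.3.** *Problem (1) with $k\ge1$ odd junctions can be solved*

*(i) by a randomized algorithm in time $(B+1)^{O(k)}(nW)^{O(1)}$;*

*(ii) by a deterministic algorithm in time $n^{O(kB)}(1+\log W)^{O(1)}$.*

*Proof.* The case $k=1$ was settled in Section 3, so let $k\ge2$. Partition each channel into at most two nonempty *classes*, according to the sign $\sigma_e$. For each class $Q$, let $m_Q$ be the minimum of $(Ax^0-b)_e$ over $Q$, and let $e_Q$ be an edge attaining it.

A *guess* consists of integers $\mu_Q\le\mu_Q'$ for each class, such that

$$\sum_Q\big(|\mu_Q-m_Q|+|\mu'_Q-m_Q|\big)\le40Bq .$$

There are at most $2^{4q}\binom{40Bq+4q}{4q}=(B+1)^{O(k)}$ guesses. For each guess put $r_Q=b_{e_Q}+\mu'_Q-\mu_Q$. Minimize $w^Tx$ over the integral pairs $(x,y)$ that satisfy (2) at all nodes other than the hubs, the bounds

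$$\begin{aligned}&0\le x\le c,\qquad y_e\le nB+10Bq\quad(e\in E),\qquad y_e\ge b_e\quad(e\text{ outside }K),\\ &y_e\ge b_e+\mu_Q\quad(e\in Q),\qquad y_{e_Q}=b_{e_Q}+\mu'_Q,\end{aligned}$$

and the additional constraints

$$(Ax)_{e_Q}\ge r_Q\qquad\text{for every class }Q.\tag{6}$$

We output the best vector $x$ found.

By Lemma 7.1, $y=Ax$ outside $K$, and $Ax-y$ is constant on each class. So for $e\in Q$,

$$(Ax)_e-b_e=(y_e-b_e-\mu_Q)+\big((Ax)_{e_Q}-r_Q\big).\tag{7}$$

Both terms on the right are nonnegative. Hence every vector $x$ found is feasible for (1).

Conversely, take $x$ from Lemma 7.2. Define $y_e=(Ax)_e-\sigma_et_P$ on each channel $P$, and $y=Ax$ elsewhere. Then (2) holds at all nodes other than the hubs, and $|y_e-(Ax^0)_e|\le d_P$ on $P$.

For a class $Q$ of $P$, put $\mu_Q=\min_{e\in Q}(y-b)_e$ and $\mu'_Q=(y-b)_{e_Q}$. Both are within $d_P$ of $m_Q$. These numbers therefore form a guess, and $(x,y)$ satisfies its bounds. Applying (7) at an edge that attains $\mu_Q$ gives (6). So the output is optimal.

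It remains to solve the program of one guess. Its variables have ranges of length $O(nB)$, and $\sum_Qr_Q\le42Bq$.

(i) By Lemma 2.1, the program becomes a weighted perfect matching problem on a graph of size polynomial in $nB$. Constraint (6) becomes $|M\cap L_Q|\ge r_Q$, where $L_Q$ is the union of the sets $X_f$ with $f$ covering $e_Q$. The inequality of arithmetic and geometric means gives

$$\prod_Q(2r_Q+1)\le(42B+1)^{2q}.$$

Apply Lemma 2.2, with enough repetitions that all guesses are solved correctly with probability at least $2/3$.

(ii) For every class $Q$, enumerate the multisets of $r_Q$ links that cover $e_Q$. There are at most $n^{42Bq}$ combinations. For each combination, replace (6) by the requirement that $x$ dominate the multiplicity vector of every chosen multiset. This only raises lower bounds on variables, so the program is bidirected and [9] applies. ∎

Taking $b=\mathbf 1$ in Theorems 5.3 and 7.3, we obtain the following.

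**Corollary 7.4.** *For every fixed $k$, the 2-edge-connectivity augmentation problem with at most $k$ odd junctions is solvable in deterministic polynomial time. For polynomially bounded weights it is solvable in randomized time $2^{O(k)}n^{O(1)}$. Under ETH it is not solvable in time $2^{o(k)}n^{O(1)}$, even with unit weights.*

## 8. Further questions

Our bounds do not determine the additive constant in the exponent of $N$, nor the constant factor in the exponent of $B+1$. We do not know whether the augmentation problem admits running time $2^{O(k)}$ times a polynomial with a deterministic algorithm, or with weights in binary. We also do not know whether two odd junctions can force a Chvátal rank that grows faster than $\log n$.
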